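# A short proof of the Fukuda–Terlaky theorem on admissible pivot sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukuda and Terlaky proved that, given an optimal primal–dual pair of a linear program with $m$ inequalities and $n$ nonnegative variables, one can pass from any basis to an optimal basis by at most $m+n$ admissible pivots. We prove this theorem, degenerate problems included, in two paragraphs and with no case distinction. The nonbasic coordinates of the optimal pair are scaled down by a common factor until a basic coordinate blocks, and a pivot in the blocking row then removes one of them.

A separate argument refines the count. For a linear program with an optimal solution, $\min\{m,n\}$ admissible pivots suffice. For a solvable linear complementarity problem with a sufficient matrix of order $p$, at most $p$ admissible diagonal or exchange pivots lead from any complementary basis to a feasible one. All the constructions start from a known solution.

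## 1 Introduction

We study a linear program (LP) in canonical form together with its dual,

$$
\text{(P)}\quad \max\{c^Tx : Ax\le b,\ x\ge 0\},\qquad\qquad
\text{(D)}\quad \min\{b^Ty : A^Ty\ge c,\ y\ge 0\},
$$

where $A$ is a real $m\times n$ matrix. A pivot is *admissible* if it obeys the sign conditions of the primal or of the dual simplex method. It need not obey a ratio test or preserve feasibility. Criss-cross methods [7] are built from such pivots, and any lower bound on the following quantity would apply to all of them.

> (\*) If the LP has an optimal solution, how many admissible pivots are needed to get from a given basis to some optimal basis?

Fukuda, Lüthi and Namiki [6] showed that $\min\{m,n\}$ pivots suffice when both (P) and (D) are nondegenerate. Fukuda and Terlaky [8, Theorem 3.2] obtained the bound $m+n$ for all LPs with an optimal solution, by an algorithm that takes an optimal pair as input. Their result strengthens Megiddo's theorem [10] on recovering an optimal basis from such a pair. Sanità [11, Lemma 5] recently gave a self-contained version of the dual half of their argument, for a starting basis that already represents an optimal vertex. Forsgren and Wang [5] found sequences of at most $\min\{m,n\}$ pivots from the slack basis, but these pivots are not required to be admissible.

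Our purpose is a simpler proof of the theorem of [8]. We take two ideas from that paper: an optimal pair guides the pivots, and a ratio test moves this guide toward the current basic solution. In [8] the primal and dual guides move separately, and only when no pivot of the desired kind is available. The algorithm therefore has four kinds of steps. To justify the moves, the sign pattern of the dictionary is analysed and the current objective value is shown to be optimal.

We move both guides in every round, *by the same factor*. This multiplies the duality gap by that factor, so the pair stays optimal whatever the dictionary looks like. The sign analysis, the argument about objective values and the auxiliary feasibility problems are then unnecessary, and only one kind of round remains.

Section 1.1 sets up the notation, and Section 2 contains the whole proof. Section 3, which that proof does not use, determines the exact answer to (\*) and treats the question on sufficient linear complementarity problems (LCPs) left open in [8].

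### 1.1 The LP dictionary in skew-symmetric form

Let $E=\{1,\dots,m+n\}$. Add slack variables to (P) and (D), and index the variables so that $x,y\in\mathbb R^E$ and each variable has the same index as the slack of its dual constraint. By LP duality, a solution $(x,y)$ of the resulting equations is an *optimal pair* exactly when $x,y\ge0$ and the gap $x^Ty$ is zero.

For a basis $B$ with nonbasis $N=E\setminus B$, the equations take the form of a *dictionary*

$$
x_B=\bar b+Dx_N,\qquad y_N=-\bar c-D^Ty_B. \tag{1}
$$

For the slack basis, $(\bar b,\bar c,D)=(b,c,-A)$. The basis is *optimal* if $\bar b\ge0$ and $\bar c\le0$. A *pivot* on an entry $d_{ij}\ne0$ exchanges $i\in B$ with $j\in N$. It is *admissible* if

$$
\text{(I)}\quad \bar b_i<0<d_{ij}\qquad\text{or}\qquad\text{(II)}\quad d_{ij}<0<\bar c_j .
$$

We write (1) as one system, in the classical way (see [3]). For $k\in E$, let $w_k$ be whichever of $x_k,y_k$ stands on the left in (1), and let $u_k$ be the other. Thus $w=(x_B,y_N)$ is the basic part of the pair, $u=(y_B,x_N)$ is its nonbasic part, and

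$$
w=q+Mu,\qquad q=\begin{pmatrix}\bar b\\-\bar c\end{pmatrix},\qquad M=\begin{pmatrix}0&D\\-D^T&0\end{pmatrix}. \tag{2}
$$

In this notation the definitions read as follows.

**(a)** The basis is optimal if and only if $q\ge0$.

**(b)** If $q_r<0<M_{rs}$, then exactly one of $r,s$ lies in $B$, and exchanging them is an admissible pivot. It has type (I) if $r\in B$ and type (II) if $r\in N$. The pivot interchanges the names $u_r,w_r$ and the names $u_s,w_s$.

**(c)** Since $M$ is skew-symmetric, the gap is $u^Tw=q^Tu$. So the optimal pairs are the solutions of (2) with $u,w\ge0$ and $q^Tu=0$, and they satisfy $u_kw_k=0$ for every $k$.

## 2 The LP problem

**Problem 2.1** *Starting from an arbitrary basis, and knowing an optimal pair, reach an optimal basis by few admissible pivots.*

Below, $q$ and $M$ always refer to the current basis.

> **Scale-and-Pivot Algorithm**
>
> **Initialization.** Write the given optimal pair as $(u,w)$ with respect to the given basis.
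>
> **Test.** If $q\ge0$, **Stop**.
>
> **Scale.** Let
> $$t=\max\Big\{\frac{q_k}{q_k-w_k}\ :\ q_k<0\Big\},$$
> and let $r$ attain the maximum. Replace $(u,w)$ by $\big(tu,\ (1-t)q+tw\big)$.
>
> **Pivot.** Choose $s$ with $u_s>0$ and $M_{rs}>0$. Exchange $r$ and $s$, renaming the coordinates of the pair as in (b). Return to Test.

**Theorem 2.2 (Fukuda and Terlaky [8])** *Given any optimal pair of* (P) *and* (D) *and any basis, the algorithm reaches an optimal basis after at most $m+n$ pivots, all of them admissible.*

**Proof.** Suppose that a round begins with an optimal pair $(u,w)$ and with $q\not\ge0$. Since $w\ge0$, we have $0<t\le1$. The scaled pair satisfies (2), and the choice of $t$ makes it nonnegative, with $w_r=0$. The gap $q^Tu$ has been multiplied by $t$, so it is still zero. Hence the scaled pair is optimal by (c), and the support of $u$ has not changed.

Row $r$ of (2) now says $(Mu)_r=-q_r>0$. As $u\ge0$, the required index $s$ exists, and the pivot is admissible by (b). By (c), $u_s>0$ forces $w_s=0$. The pivot only renames coordinates, so the pair remains optimal, and the zeros $w_r,w_s$ take the places of $u_r,u_s$. Thus each round shrinks the support of $u$. Since $u$ has $m+n$ coordinates, the algorithm stops after at most $m+n$ pivots, and by (a) it stops at an optimal basis. ∎

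**Remark 2.3** The two feasibility theorems of [8] are special cases. Given a feasible $x$, take $c=0$ and $y=0$. Then $u$ has at most $n$ nonzero coordinates, so at most $n$ pivots, all of type (I), lead to a feasible basis. Given a dual feasible $y$, take $b=0$ and $x=0$. Then at most $m$ pivots, all of type (II), lead to a dual feasible basis.

**Remark 2.4** For rational input, which includes the optimal pair, the algorithm is strongly polynomial. A round takes $O(mn)$ arithmetic operations, and the entries of $q$ and $M$ are ratios of subdeterminants of the data. Moreover $u=\tau\hat u$ throughout, where $\hat u$ is the initial $u$ with some coordinates set to zero. After Scale, the equation $w_r=0$ gives $\tau=-q_r/(M\hat u)_r$. So all numbers have polynomial size. A similar size argument appears in [11].

## 3 Shortest sequences for LCP and LP problems

Let $E$ now be any set of $p$ indices, and let $q$ and $M$ be arbitrary. A *solution of the LCP* is a pair $(u,w)\ge0$ with $w=q+Mu$ and $u^Tw=0$. The matrix $M$ is *column sufficient* if

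$$
v_k(Mv)_k\le0\ \text{ for all }k\quad\Longrightarrow\quad v_k(Mv)_k=0\ \text{ for all }k .
$$

It is *sufficient* if both $M$ and $M^T$ are column sufficient [4].

If the principal submatrix $M_{KK}$ is nonsingular, the *principal pivot on $K$* interchanges $u_k$ and $w_k$ for all $k\in K$. It yields an equivalent system $w'=q'+M'u'$. The systems so obtained are the dictionaries of the *complementary bases*. The new basis is *feasible* if $q'\ge0$, and its *distance* from the old one is $|K|$. We use two standard facts.

**(d)** If $M$ is sufficient, then so is $M'$ [2].

**(e)** If $K\subseteq T\subseteq E$, the principal submatrix of $M'$ on $T\setminus K$ is the Schur complement of $M_{KK}$ in $M_{TT}$. Its rank is therefore $\operatorname{rank}M_{TT}-|K|$.

We call *admissible* the two kinds of principal pivot used by the criss-cross method for LCPs [9]:

- a *diagonal pivot*, on $K=\{r\}$, where $q_r<0<M_{rr}$;
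- an *exchange pivot*, on $K=\{r,s\}$, where $q_r<0$, $M_{rr}=0$ and $M_{sr}<0<M_{rs}$.

The *weight* of a pivot is $|K|$. The following is Open Problem 4.1 of [8], whose nondegenerate case was settled in [6].

**Problem 3.1** *Show that in a solvable sufficient LCP of order $p$, degenerate or not, at most $p$ admissible pivots lead from any complementary basis to a feasible one.*

We use the algorithm of Section 2, now preferring rows $r$ in the support of $u$, and we correct the size of that support by a rank term.

**Theorem 3.2** *Let $M$ be sufficient of order $p$, and suppose that the LCP has a solution. Then a feasible complementary basis exists. From any complementary basis, one can be reached by admissible pivots of total weight $\delta$, where $\delta\le p$ is the distance to the nearest feasible complementary basis.*

**Proof.** By (d), every dictionary has a sufficient matrix. For the current dictionary and $S\subseteq E$, put

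$$
\phi(S)=2|S|-\operatorname{rank}M_{SS}\ \ge 0 .
$$

Adding an index to $S$ raises the rank by at most two, so $\phi$ is nondecreasing under inclusion. Let $(u,w)$ be a solution, let $S$ be the support of $u$, and suppose $q\not\ge0$. We show that an admissible pivot, possibly preceded by Scale, lowers the value of $\phi$ at the support by the weight of the pivot.

*Choosing the row.* We find $r$ with $w_r=0>q_r$ such that $T=S\cup\{r\}$ satisfies $\phi(T)=\phi(S)$. If $q_r<0$ for some $r\in S$, this $r$ will do.

Otherwise $u_k(Mu)_k=-u_kq_k\le0$ for all $k$, so column sufficiency gives $q_S=0$ and $M_{SS}u_S=0$. Apply Scale. It preserves the support $S$, nonnegativity and $w_S=0$, so the pair is still a solution. It also provides $r\notin S$ with $w_r=0>q_r$. Since $M_{SS}u_S=0$ while $M_{rS}u_S=-q_r>0$, we have

$$
\operatorname{rank}M_{TS}=\operatorname{rank}M_{SS}+1 .
$$

Suppose the column $M_{Tr}$ were a combination of the columns of $M_{TS}$. Then some $v$ supported on $T$ would have $v_r=1$ and $(Mv)_T=0$. For $z=v-u$, the product $z_k(Mz)_k$ would equal $q_r<0$ at $k=r$ and zero elsewhere, contrary to column sufficiency. Hence $\operatorname{rank}M_{TT}=\operatorname{rank}M_{SS}+2$, that is, $\phi(T)=\phi(S)$.

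*Pivoting.* Column sufficiency, applied to the unit vector $e_r$, gives $M_{rr}\ge0$. If $M_{rr}>0$, let $K=\{r\}$. If $M_{rr}=0$, use $(Mu)_r=-q_r>0$ to choose $s\in S$ with $M_{rs}>0$, and let $K=\{r,s\}$. In this case $M_{sr}<0$. Indeed, for $v=e_s-\alpha e_r$ the only possibly nonzero products $v_k(M^Tv)_k$ are $-\alpha M_{sr}$ and $M_{ss}-\alpha M_{rs}$. The second is negative for large $\alpha>0$, so the first must be positive.

In both cases the pivot on $K$ is admissible, $r\in K\subseteq T$, and $w_K=0$. After the pivot the support of $u$ is therefore $T\setminus K$. By (e), the new value of $\phi$ at this support is

$$
2\big(|T|-|K|\big)-\big(\operatorname{rank}M_{TT}-|K|\big)=\phi(T)-|K|=\phi(S)-|K| .
$$

*Counting.* It follows that a feasible basis is reached with total weight at most the initial value of $\phi(S)$. In particular, a feasible complementary basis exists. Let the principal pivot on $K^*$ lead from the starting basis to a nearest one, and rerun the procedure from the starting basis with the basic solution of that nearest basis as the guide. Initially $S\subseteq K^*$, and $M_{K^*K^*}$ is nonsingular, so

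$$
\phi(S)\le\phi(K^*)=|K^*|=\delta .
$$

The total weight cannot be less than $\delta$, because a pivot on $K$ replaces only $|K|$ basic variables. ∎

**Corollary 3.3** *If* (P) *has an optimal solution, then the least number of admissible pivots leading from a basis $B$ to some optimal basis is*

$$
\min\{\,|B\setminus B^*| : B^*\text{ is an optimal basis}\,\}\ \le\ \min\{m,n\}.
$$

**Proof.** The matrix in (2) is sufficient, since the products $v_k(Mv)_k$ sum to zero, as do those for $M^T$. An optimal basis $B^*$ exists by LP duality and Theorem 2.2. It is a feasible complementary basis of (2) at distance $2|B\setminus B^*|$ from $B$. In an LP dictionary $M$ has zero diagonal, so every pivot supplied by Theorem 3.2 is an exchange pivot, of weight two. By (b) it is a single admissible LP pivot and leads to another LP dictionary. Thus $|B\setminus B^*|$ pivots suffice to reach some optimal basis.

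Conversely, a pivot removes only one index from the basis, which gives the lower bound. Finally, $|B\setminus B^*|=|B^*\setminus B|\le\min\{|B|,|N|\}=\min\{m,n\}$. ∎

**Remark 3.4** The existence of a feasible complementary basis in Theorem 3.2 is known, and basis identification for sufficient LCPs is treated in [1]. The rank step in our proof is akin to the symmetry between row and column dependence in sufficient matrices (see [12]).

## 4 Summary

The bound $m+n$ of Fukuda and Terlaky follows from one fact: the duality gap is a linear function of the nonbasic coordinates. These coordinates can therefore be scaled down together until an admissible pivot eliminates one of them.

With a rank term added to the count, the same method shows that in solvable LPs and solvable sufficient LCPs, requiring pivots to be admissible does not lengthen the shortest route to an optimal, respectively feasible, basis. For LCPs, length is measured by total weight.

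As in [6, 8], the pivots are chosen with the help of a known solution. The results do not give a polynomial pivot rule for finding one.
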